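# Minimax optimal function-on-scalar regression using deep neural networks that are sparse at each time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the regression of a functional response on scalar predictors when the regression function lies in an anisotropic Besov space. Let $s$ be its effective smoothness in the predictors and $b$ its smoothness in time. For continuous sub-Gaussian errors, Takeshita and Terada (2025) obtained the rate $n^{-2\tilde\beta/(2\tilde\beta+1)}(\log n)^3$, where $\tilde\beta=(1/s+1/b)^{-1}$. We show that, for every such error process independent of the predictors, $\tilde\beta$ can be replaced by the strictly larger number $\min\{s,b\}$. If the error has a finite second moment in $L^2$, it can be replaced by $s$, even for spatially inhomogeneous functions. We prove matching lower bounds and also determine the minimax rate for curves observed at finitely many random times. A deep ReLU network attains these rates adaptively, up to logarithmic factors, when it is penalized by the time average of its number of active connections. A non-adaptive estimator attains them up to constants.

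## 1. Introduction

Many experiments record a curve for each subject together with a few numerical characteristics. In functional data analysis, predicting the curve from these characteristics is called function-on-scalar (FOS) regression. Its nonparametric form is
$$Y(t)=f^\circ(X_1,\dots,X_d,t)+\xi(t),\qquad 0\le t\le1 .$$

Nonlinear methods for this model include the additive models of Scheipl, Staicu and Greven (2015) and the shallow networks of Luo and Qi (2023). The work closest to ours is Takeshita and Terada (2025), whose FOS-DNN estimator is a sparse deep neural network (DNN) with input $(\boldsymbol x,t)$, fitted by least squares. Suppose that $f^\circ$ is bounded and belongs to $B^{\boldsymbol\beta}_{p,q}$, and put
$$s=\Big(\sum_{i=1}^d\frac1{\beta_i}\Big)^{-1},\qquad b=\beta_{d+1},\qquad \tilde\beta=\Big(\frac1s+\frac1b\Big)^{-1}.$$
For $\tilde\beta>(1/p-1/2)_+$, their main theorem bounds the risk by $n^{-2\tilde\beta/(2\tilde\beta+1)}(\log n)^3$. They leave minimax optimality and discrete observation open.

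This is the rate of scalar regression on $d+1$ variables (Suzuki and Nitanda, 2021). The scalar theory has since been extended to fully connected networks (Yang and Fan, 2026), and its logarithmic factors have been removed for Hölder classes (Nagler, 2026). These advances leave the exponent unchanged. For discretely observed curves, Cai and Yuan (2011) and Yan, Yao and Zhou (2025) found phase transitions in mean estimation, and Terada and Yara (2026) did so in covariance estimation. In those problems the fully observed rate is parametric.

Kernel methods with Hilbert-valued responses are known to have rates that do not depend on the output dimension (e.g., Meunier et al., 2024), which suggests that time should cost less than a predictor. That viewpoint does not settle the present problem. Sub-Gaussianity of all projections of $\xi$ gives no bound on $E\|\xi\|_{L^2}^2$. Moreover, for $p<2$, such a bound alone does not remove the cost of time (Proposition 3.3).

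We obtain three results.

1. In the model of Takeshita and Terada, the optimal exponent is determined by $\min\{s,b\}$. This improves their bound by a power of $n$ for every admissible $(\boldsymbol\beta,p,q)$.
2. If the error is continuous and $E\|\xi\|^2_{L^2}<\infty$, the exponent is determined by $s$ alone, including when $p<2$.
3. With $m$ noisy measurements per curve and bounded error variances, the minimax rate is $n^{-2s/(2s+1)}+(nm)^{-2\tilde\beta/(2\tilde\beta+1)}$.

We also give the rates when the condition on $\tilde\beta$ fails.

Two devices produce the improvement. First, we charge a network connection only for the length of time during which it carries information about $\boldsymbol x$. Second, we estimate the contrasts $f^\circ(\boldsymbol x,t)-f^\circ(\boldsymbol x',t)$ from differences of curves, which requires no moments, and then estimate one remaining curve.

Several ingredients come from earlier work. Code-length penalties go back to Barron (1991). Sparsity penalties for DNNs were studied by Ohn and Kim (2022), and a different notion of activation sparsity by Awasthi et al. (2024). Charging a basis function by the size of its support is the idea of restricted nonlinear approximation (Cohen, DeVore and Hochmuth, 2000). Our coding of coefficients is in the spirit of Birgé and Massart (2000) and Akakpo (2012). Symmetrizing errors by differencing is classical (e.g., Honoré and Powell, 1994). Comparing candidates through truncated loss differences follows Audibert and Catoni (2011) and Baraud, Birgé and Sart (2017).

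Section 2 defines the estimators, Section 3 states the results, and Section 4 discusses what remains open. The proofs are in Appendix A. Appendix B explains why the original estimator has to be modified.

**Notation.** Let $D=d+1$, $\Omega=[0,1]^D$, $\eta(u)=\max\{u,0\}$ and $[u]_F=\min\{\max\{u,-F\},F\}$. The norm $\|\cdot\|_p$ and the inner product $\langle\cdot,\cdot\rangle$ refer to Lebesgue measure. We write
$$\|f\|_P^2=\iint f(\boldsymbol x,t)^2\,dP_{\boldsymbol X}(\boldsymbol x)\,dt,\qquad \mathsf Df(\boldsymbol x,\boldsymbol x',t)=f(\boldsymbol x,t)-f(\boldsymbol x',t).$$
Constants in $\lesssim$ and $\approx$ may depend on the fixed model and tuning constants, but never on $n$, $m$ or $f^\circ$. Throughout, $n$ is sufficiently large.

## 2. Penalized FOS-DNN model

Let $(\boldsymbol X_i,\xi_i)$, $i\le n$, be i.i.d., and let
$$Y_i(t)=f^\circ(\boldsymbol X_i,t)+\xi_i(t).\tag{1}$$
The predictor has a density on $[0,1]^d$ bounded by $R\ge1$, the error has continuous paths, and $\|f^\circ\|_\infty\le F$ with $F\ge1$. Fix $\sigma,\tau>0$. We consider three settings.

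**Setting A.** The curves are fully observed, $\xi$ is independent of $\boldsymbol X$, and
$$P(|\xi(t)|\le\tau)\ge\tfrac12\quad\text{for all }t,\tag{2}$$
$$E\exp\langle\xi,v\rangle\le\exp(\sigma^2\|v\|_2^2/2)\quad\text{for all }v\in L^2([0,1]).\tag{3}$$

**Setting B.** As in Setting A, with (3) replaced by $E\|\xi\|_2^2\le\sigma^2$ and $E\xi=0$.

**Setting C.** For every $t$, we have $E[\xi(t)\mid\boldsymbol X]=0$ and $E[\xi(t)^2\mid\boldsymbol X]\le\sigma^2$. We observe $\boldsymbol X_i$, $T_{ij}$ and $Y_{ij}=Y_i(T_{ij})+\epsilon_{ij}$ for $j\le m$. The $T_{ij}$ are i.i.d. uniform on $[0,1]$, and the $\epsilon_{ij}$ are i.i.d. and centered with variance at most $\sigma^2$. These two arrays are independent of each other and of all $(\boldsymbol X_i,\xi_i)$. The value $m=\infty$ means full observation with $\epsilon=0$.

Setting A is the model of Takeshita and Terada. They state (3) unconditionally and apply it conditionally on the predictors, so we make independence explicit. Condition (2) excludes no error process: continuous paths are bounded, so it holds whenever $\tau$ is at least the median of $\|\xi\|_\infty$. Every continuous centered Gaussian process independent of $\boldsymbol X$ satisfies the conditions of all three settings for suitable $\sigma$ and $\tau$.

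We use the clipped networks
$$f_\theta(\boldsymbol z)=\big[(\mathcal W^{(L)}\eta(\cdot)+\boldsymbol v^{(L)})\circ\cdots\circ(\mathcal W^{(1)}\boldsymbol z+\boldsymbol v^{(1)})\big]_F,\qquad \boldsymbol z=(\boldsymbol x,t).$$
Let $\Theta_L$ be the finite set of parameters with hidden width $2^L$ and all entries in $2^{-L}\mathbb Z\cap[-2^L,2^L]$. We will take $L\approx\log n$, so the width is polynomial in $n$. Let $S(\theta)$ be the number of nonzero entries of $\theta$.

A hidden unit is *active at time $t$* if its output is a nonconstant function of $\boldsymbol x\in[0,1]^d$ at that time. The inputs $x_1,\dots,x_d$ and the output unit always count as active, and the input $t$ never does. Let $A_\theta(t)$ be the number of nonzero weights joining two active units, and put
$$\bar A(\theta)=\int_0^1A_\theta(t)\,dt .$$
If different parts of the network serve different times, $\bar A(\theta)$ can be far smaller than $S(\theta)$.

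**Estimation in Settings A and B.** Let $n'=\lfloor(n-1)/3\rfloor$ and $\tau_*=2\tau+4F$. Let $\ell_*$ be the Huber loss, equal to $y^2$ for $|y|\le\tau_*$ and to $2\tau_*|y|-\tau_*^2$ otherwise. First, let $\hat g=f_{\hat\theta}$, where $\hat\theta$ minimizes
$$\frac1{n'}\sum_{i=1}^{n'}\int_0^1\ell_*\big(Y_i(t)-Y_{n'+i}(t)-\mathsf Df_\theta(\boldsymbol X_i,\boldsymbol X_{n'+i},t)\big)\,dt+\lambda\bar A(\theta)\tag{4}$$
over $\Theta_L$. Next, form the curve
$$\bar Y=\hat g(\boldsymbol X_n,\cdot)+\frac1{n'}\sum_{i=2n'+1}^{3n'}\{Y_i-\hat g(\boldsymbol X_i,\cdot)\}.$$
Among the networks $h=f_\theta$ whose weights from $\boldsymbol x$ vanish, let $\hat h$ minimize
$$\|\bar Y-h\|_2^2+\pi'(\theta),\tag{5}$$
where $\pi'=\lambda S$ in Setting A and $\pi'=0$ in Setting B. The estimator is
$$\hat f_n(\boldsymbol x,t)=\hat g(\boldsymbol x,t)-\hat g(\boldsymbol X_n,t)+\hat h(t),\tag{6}$$
which is again a ReLU network.

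**Estimation in Setting C.** For a function $u(\boldsymbol x,t,y)$, put
$$\mathbb P_{n,m}u=\frac1{nm}\sum_{i,j}u(\boldsymbol X_i,T_{ij},Y_{ij}),\qquad \mathbb P_{n,\infty}u=\frac1n\sum_i\int_0^1u(\boldsymbol X_i,t,Y_i(t))\,dt .$$
Given a loss $\ell$, a penalty $\pi$ and a level $H$, define
$$\Psi(\theta,\theta')=\mathbb P_{n,m}\big[\ell(y-f_\theta)-\ell(y-f_{\theta'})\big]_H+\pi(\theta)-\pi(\theta'),\qquad \hat\theta\in\operatorname*{argmin}_\theta\max_{\theta'}\Psi(\theta,\theta').\tag{7}$$
If no loss difference exceeds $H$, this is ordinary penalized empirical risk minimization. We take $\hat f_n=f_{\hat\theta}$ with
$$\ell(y)=y^2,\qquad H=16(16\sigma^2+32F^2)^2,\qquad \pi(\theta)=\lambda\{\bar A(\theta)+S(\theta)/m\}.$$

## 3. Theoretical properties of the penalized FOS-DNN estimator

Let $\boldsymbol\beta\in(0,\infty)^D$, $\overline\beta=\max_i\beta_i$ and $r=\lfloor\overline\beta\rfloor+1$. Set
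$$\Delta^r_{\boldsymbol h}f(\boldsymbol z)=\sum_{j=0}^r\binom rj(-1)^{r-j}f(\boldsymbol z+j\boldsymbol h)$$
if $\boldsymbol z,\boldsymbol z+r\boldsymbol h\in\Omega$, and zero otherwise. Following Suzuki and Nitanda (2021), for $0<p,q\le\infty$ define
$$\omega_k(f)=\sup_{|h_i|\le2^{-k/\beta_i}}\|\Delta_{\boldsymbol h}^rf\|_p,\qquad \|f\|_{B^{\boldsymbol\beta}_{p,q}}=\|f\|_p+\big\|(2^k\omega_k(f))_{k\ge0}\big\|_{\ell^q}.$$
For a fixed $M>0$, the true function ranges over
$$\mathcal B=\{f:\|f\|_{B^{\boldsymbol\beta}_{p,q}}\le M,\ \|f\|_\infty\le F\}.$$

With $\delta=(1/p-1/2)_+$, put
$$\rho_a(\nu)=\begin{cases}\nu^{-2a/(2a+1)},&a>\delta,\\ (\nu^{-1}\log\nu)^{ap},&a\le\delta,\end{cases}$$
and $\rho_a(\infty)=0$. The second branch also appears for bounded densities in Goldenshluger and Lepski (2014). The rates in our three settings are
$$\psi_A(n)=\rho_s(n)+\rho_b(n),\qquad \psi_B(n)=\rho_s(n),\qquad \psi_C(n)=\rho_s(n)+\rho_{\tilde\beta}(nm).$$
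We call the parameters *critical* if an index occurring in the relevant rate equals $\delta$. This never happens when $\tilde\beta>\delta$. For $\bullet\in\{A,B,C\}$, let $\sup_\bullet$ denote the supremum over $f^\circ\in\mathcal B$ and all distributions allowed in Setting $\bullet$.

**Theorem 3.1.** *Let $0<p,q\le\infty$ and $\boldsymbol\beta\in(0,\infty)^D$. There is $\kappa_0=\kappa_0(\boldsymbol\beta,p)\ge1$ with the following property. Take $L=\lceil\kappa\log n\rceil$ with $\kappa\ge\kappa_0$, and $\lambda=C_*L^2/n$ with $C_*$ sufficiently large in terms of $(\sigma,\tau,F)$. For noncritical parameters, the estimators of Section 2 satisfy*
$$\sup\nolimits_\bullet E\|\hat f_n-f^\circ\|_P^2\lesssim\psi_\bullet(n/\log^2n),\qquad\bullet\in\{A,B,C\}.$$
*For critical parameters, the bound holds with an additional factor $\log^2n$.*

In particular, in Setting A with $\tilde\beta>\delta$,
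$$E\|\hat f_n-f^\circ\|_P^2\lesssim\Big(\frac{\log^2n}{n}\Big)^{2\beta_*/(2\beta_*+1)},\qquad \beta_*=\min\{s,b\}>\tilde\beta .$$
For isotropic smoothness $\beta$, the exponent $2\beta/(2\beta+d+1)$ becomes $2\beta/(2\beta+d)$. For example, when $d=1$, $\boldsymbol\beta=(1,1)$ and $p>1$, the polynomial rate improves from $n^{-1/2}$ to $n^{-2/3}$.

The smoothness enters the tuning only through the lower bound on $\kappa$. One estimator therefore serves all classes with $\kappa_0(\boldsymbol\beta,p)\le\kappa$.

The next theorem shows that these rates are optimal.

**Theorem 3.2.** *For noncritical parameters and $\bullet\in\{A,B,C\}$,*
$$\inf_{\tilde f}\sup\nolimits_\bullet E\|\tilde f-f^\circ\|_P^2\approx\psi_\bullet(n),$$
*where the infimum is over all estimators. The upper bound is attained by an estimator that depends on $(\boldsymbol\beta,p)$ and whose output is a ReLU network. For critical parameters, the lower bound still holds, and the upper bound holds with an additional factor $\log^2n$.*

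For $\tilde\beta>\delta$, discrete observation thus attains the fully observed rate exactly when $m\gtrsim n^{s/\{b(2s+1)\}}$.

Our constants depend on $\tau$, and Settings A and B assume independence. The following result shows why these features matter.

**Proposition 3.3.**

(i) *Enlarge Setting A either by dropping (2), or by dropping independence and imposing (2) and (3) conditionally on $\boldsymbol X$. In both cases, the minimax risk is $\gtrsim\rho_{\tilde\beta}(n)$.*

(ii) *Let $p<2$, and enlarge Setting B by dropping (2). Then the minimax risk is $\gtrsim n^{-2s'/(2s'+1)}$, where $s'=s\max\{1-\delta/b,\ p/2\}<s$.*

Thus, for independent errors, the exponent of Takeshita and Terada describes sequences of processes whose pointwise scale diverges with $n$. Every fixed process admits the faster rate of Theorem 3.1. Part (ii) shows that, for $p<2$ and $s>\delta$, the rate $\psi_B$ cannot follow from an argument that treats $\xi$ only as a square-integrable element of a Hilbert space.

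## 4. Discussion

The difficulty of FOS regression is governed by the sections of $f^\circ$. Sections at fixed time contribute $\rho_s(n)$. A section at a fixed predictor value contributes $\rho_b(n)$ when only (3) controls the average error. The full function contributes $\rho_{\tilde\beta}(nm)$ when the curves are sampled. The penalty $\bar A$ lets a network resolve fine temporal detail while paying only for its sections.

Like the result they improve, our theorems concern exact global optimizers. We make no claim about gradient methods, and a tractable surrogate for $\bar A$ would be useful. The exact logarithm at critical parameters, adaptation without logarithmic loss, and sampling on a common grid are not resolved here.

## Appendix A: Proofs

### A.1. Proof of Theorem 3.1

We begin with a weighted form of the covering number.

**Definition A.1.** Let $(g_\theta)$ be a finite family of measurable functions with values in $[-F,F]$. Numbers $c_\theta\ge0$ form an *$\varepsilon$-code* for the family if there are measurable $[-F,F]$-valued functions $g^{(j)}$ and numbers $l_j$ such that $\sum_je^{-l_j}\le1$ and, for every $\theta$, some $j$ satisfies $\|g_\theta-g^{(j)}\|_\infty\le\varepsilon$ and $l_j\le c_\theta$.

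The key lemma charges the sections at rate $1/n$ and the whole function only at rate $1/(nm)$. In it, the predictor may have any distribution on a Euclidean space.

**Lemma A.2.** *Consider (1) with the sampling scheme of Setting C, where $m\le\infty$, and put $\zeta_t=\xi(t)+\epsilon$. In place of the moment conditions, suppose that there are $K\ge1$ and a function $\Lambda$ such that, for every $t$, almost surely and for all $|u|,|v|\le2F$,*
$$\begin{gathered}|\ell(\zeta_t-u)-\ell(\zeta_t-v)|\le\Lambda(\zeta_t)|u-v|,\qquad E[\Lambda(\zeta_t)^2\mid\boldsymbol X]\le K,\\ u^2/K\le E[\ell(\zeta_t-u)-\ell(\zeta_t)\mid\boldsymbol X]\le Ku^2.\end{gathered}\tag{8}$$
*Let $(f_\theta)$ be a finite family bounded by $F$, with a $0$-code $c_\theta$. For each $t$, let $a_\theta(t)$ be a $(2/n)$-code for $(f_\theta(\cdot,t))$, with $a_\theta$ integrable. If $H\ge16K^2$ is fixed and*
$$\pi(\theta)\ge\frac{2H}n\Big(\int_0^1a_\theta(t)\,dt+\frac{c_\theta}m\Big),$$
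*then the estimator (7) satisfies*
$$E\|f_{\hat\theta}-f^\circ\|_P^2\lesssim\min_\theta\{\|f_\theta-f^\circ\|_P^2+\pi(\theta)\}+n^{-1}.$$

The second lemma handles the passage from contrasts to $f^\circ$.

**Lemma A.3.** *In Setting A or B, let $\hat g$ be a bounded estimator based on the first $2n'$ observations, and put*
$$\mathcal E=E\iiint(\mathsf D\hat g-\mathsf Df^\circ)^2\,dP_{\boldsymbol X}\,dP_{\boldsymbol X}\,dt .$$
*Minimize (5) over a finite family $(h_\theta)$ with a $0$-code $c_\theta$. The family, the code and $\pi'$ may depend on $\boldsymbol X_n$. Suppose that $\pi'(\theta)\ge16\sigma^2c_\theta/n'$ in Setting A and $\pi'=0$ in Setting B. Then (6) satisfies*
$$E\|\hat f_n-f^\circ\|_P^2\lesssim\mathcal E+E\min_\theta\{\|h_\theta-f^\circ(\boldsymbol X_n,\cdot)\|_2^2+\pi'(\theta)\}+n^{-1}.$$

We next describe the approximants. For upper bounds we may assume $p\le2$, because replacing a larger $p$ by $2$ enlarges $\mathcal B$ and leaves the rates unchanged.

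Let $\mathcal D_k$ be the partition of $\Omega$ into dyadic cells with side lengths $2^{-\lceil k/\beta_i\rceil}$. These partitions are nested. For $I=(k,Q,\alpha)$ with $Q\in\mathcal D_k$ and $\alpha\in\{0,\dots,r-1\}^D$, let $\phi_I$ be the monomial $\boldsymbol z^\alpha$ transported affinely from $\Omega$ to $Q$ and extended by zero. An *expansion* is a coefficient array together with its function
$$g=\Big[\sum_{I:\,k\le k_n}\gamma_I\phi_I\Big]_F,\qquad |\gamma_I|\le C_0,\qquad k_n=\lceil p^{-1}\log_2n\rceil,$$
where $C_0\ge1$ is the constant in (13) below.

For nonempty $V\subset\{1,\dots,D\}$, a *$V$-section* is obtained by fixing the coordinates outside $V$ at a value $y$. Put $\beta_V=(\sum_{i\in V}1/\beta_i)^{-1}$. Each $V$-section meets
$$N_{k,V}=\prod_{i\in V}2^{\lceil k/\beta_i\rceil}\approx2^{k/\beta_V}$$
cells of $\mathcal D_k$. Let $\#_V(g,y)$ count the nonzero coefficients of $g$ whose cells meet the section.

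We use $V_x=\{1,\dots,d\}$, $V_t=\{D\}$ and $V_\Omega=\{1,\dots,D\}$, for which $\beta_V$ equals $s$, $b$ and $\tilde\beta$, respectively. For $V_\Omega$ there is only one section, and integration over $y$ is omitted.

**Lemma A.4.** *Let $\mathcal V$ be a nonempty collection of such sets, and let $\nu_V\ge3$ for $V\in\mathcal V$. There are a finite family $\mathcal G$ of expansions and step functions $y\mapsto c_V(g,y)\ge\#_V(g,y)$ with the following properties. For each $V\in\mathcal V$ and each $y$, the numbers $c_V(g,y)$ form a $0$-code for the sections of $\mathcal G$ at $y$. For every $f\in\mathcal B$, some $g\in\mathcal G$ satisfies*
$$\|f-g\|_2^2+\sum_{V\in\mathcal V}\frac1{\nu_V}\int c_V(g,y)\,dy\lesssim\frac1n+\sum_{V\in\mathcal V}\rho_{\beta_V}(\nu_V),\tag{9}$$
*where any term on the right with $\beta_V=\delta$ is multiplied by $\log^2n$. The constant does not depend on the $\nu_V$.*

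**Lemma A.5.** *Let $L=\lceil\kappa\log n\rceil$ with $\kappa\ge\kappa_0(\boldsymbol\beta,p)$.*

(i) *The numbers $7L(S(\theta)+1)$ form a $0$-code for $(f_\theta)_{\theta\in\Theta_L}$. For an absolute constant $C$ and every $t$, the numbers $CL^2(A_\theta(t)+1)$ form a $(1/n)$-code for $(f_\theta(\cdot,t))$.*

(ii) *For every expansion $g$, there is $\theta\in\Theta_L$ with*
$$\|f_\theta-g\|_2^2\lesssim n^{-1},\qquad A_\theta(t)\lesssim L+\#_{V_x}(g,t),\qquad S(\theta)\lesssim L+\#_{V_\Omega}(g).$$
*For every $\boldsymbol x$, there is also a network in $t$ alone with $\|f_\theta-g(\boldsymbol x,\cdot)\|_2^2\lesssim n^{-1}$ and $S(\theta)\lesssim L+\#_{V_t}(g,\boldsymbol x)$.*

These lemmas are proved in Sections A.4–A.7.

*Proof of Theorem 3.1.* We treat noncritical parameters. In the critical case, only the extra factor in (9) has to be carried along.

Adding $2\lambda$ to a penalty does not change the estimator. After this addition, Lemma A.5(i) shows that the nonzero penalties of Section 2 meet the requirements of Lemmas A.2 and A.3 when $C_*$ is large. Remainders of order $\lambda L\approx(\log n)^3/n$ are negligible, since the exponent of $\rho_s$ is less than one.

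In Setting C, (8) holds with $\Lambda(\zeta)=2|\zeta|+4F$ and $K=16\sigma^2+32F^2$. Apply Lemma A.4 with $\nu_{V_x}=n/L^2$ and, if $m<\infty$, with $\nu_{V_\Omega}=nm/L^2$. Lemma A.5(ii) then gives $\theta$ with
$$\|f_\theta-f^\circ\|_2^2+\lambda\{\bar A(\theta)+S(\theta)/m\}\lesssim\psi_C(n/L^2).$$
Since $\|\cdot\|_P^2\le R\|\cdot\|_2^2$, Lemma A.2 proves the claim.

In Settings A and B, the $n'$ differences follow (1) with predictor $(\boldsymbol X,\boldsymbol X')$, regression function $\mathsf Df^\circ$ bounded by $2F$, and error $\zeta_t=\xi(t)-\xi'(t)$. This error is symmetric and independent of the predictor, and $P(|\zeta_t|\le2\tau)\ge1/4$.

For $|u|\le4F$, the quantity
$$\ell_*(\zeta_t-u)-\ell_*(\zeta_t)+u\ell_*'(\zeta_t)$$
lies in $[0,u^2]$ and equals $u^2$ when $|\zeta_t|\le2\tau$. Since $\ell_*'$ is odd and bounded, $E\ell_*'(\zeta_t)=0$. Thus (8) holds with $2F$ in place of $F$, $\Lambda=2\tau_*$ and $K=4\tau_*^2$.

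The loss differences are at most $8\tau_*F\le16K^2$, so (4) is an instance of (7) with $m=\infty$ and $H=16K^2$. An $\varepsilon$-code for the sections of $f_\theta$ is a $2\varepsilon$-code for those of $\mathsf Df_\theta$. Lemmas A.2, A.4 and A.5 therefore give
$$\mathcal E\lesssim\min_\theta\{\|f_\theta-f^\circ\|_2^2+\lambda\bar A(\theta)\}+\lambda\lesssim\rho_s(n/L^2).$$

It remains to bound the minimum in Lemma A.3. Take $g$ from Lemma A.4 with $\mathcal V=\{V_t\}$, and approximate $g(\boldsymbol X_n,\cdot)$ by Lemma A.5(ii). In Setting A, choose $\nu_{V_t}=n/L^2$. As the density of $\boldsymbol X_n$ is bounded, the expected minimum is at most a constant times
$$\|g-f^\circ\|_2^2+\lambda\int\#_{V_t}(g,\boldsymbol x)\,d\boldsymbol x+\lambda L\lesssim\rho_b(n/L^2).$$
In Setting B there is no penalty, and we choose $\nu_{V_t}$ so large that $\|g-f^\circ\|_2^2\lesssim1/n$. ∎

### A.2. Proof of Theorem 3.2

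*Upper bounds.* Repeat the preceding proof with the families of Lemma A.4 in place of the networks.

In (4) and (7), take $\nu_{V_x}=n$, and also $\nu_{V_\Omega}=nm$ if $m<\infty$. As penalty, use a large multiple of
$$n^{-1}\int c_{V_x}(g,t)\,dt+(nm)^{-1}c_{V_\Omega}(g),$$
omitting the last term for full observation. In (5), use the sections $g(\boldsymbol X_n,\cdot)$ of the family for $\mathcal V=\{V_t\}$. In Setting A, take $\nu_{V_t}=n$ and $\pi'=16\sigma^2c_{V_t}(g,\boldsymbol X_n)/n'$. In Setting B, take $\nu_{V_t}$ large and $\pi'=0$.

Lemmas A.2–A.4 give the asserted bounds. By Lemma A.5(ii), replacing each of the at most three components of the estimator by a network preserves these bounds.

*Lower bounds.* Take $\boldsymbol X$ uniform, and fix a nonzero $\varphi\in C_c^\infty(0,1)$ with $0\le\varphi\le1$. Given $V$ and $k$, write $a=\beta_V$ and $N=N_{k,V}$. On each of the $N$ level-$k$ cells in the coordinates $V$, place a rescaled tensor product of $\varphi$, constant in the other coordinates.

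Divide these bumps into $N/G$ blocks of size $G$, where $4\le G\le N$ is a power of two. For $\boldsymbol w\in\{1,\dots,G\}^{N/G}$, let $f_{\boldsymbol w}$ be $\vartheta$ times the sum of the bumps selected by $\boldsymbol w$, one from each block.

The support of $\Delta^r_{\boldsymbol h}f_{\boldsymbol w}$ has measure at most $(r+1)/G$. Bounding the difference by the supremum norm or by the $r$th directional derivative gives
$$\omega_j(f_{\boldsymbol w})\lesssim\vartheta G^{-1/p}\min\{1,2^{(k-j)r/\overline\beta}\}.$$
Since $r>\overline\beta$, it follows that
$$\|f_{\boldsymbol w}\|_{B^{\boldsymbol\beta}_{p,q}}\lesssim\vartheta G^{-1/p}2^k.\tag{10}$$

Suppose that, whenever $\boldsymbol w$ and $\boldsymbol w'$ differ in one block, the data laws satisfy
$$\mathrm{KL}(P_{\boldsymbol w},P_{\boldsymbol w'})\lesssim\nu\|f_{\boldsymbol w}-f_{\boldsymbol w'}\|_2^2\approx\nu\vartheta^2/N.\tag{11}$$
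Choose the parameters as follows.

- If $a>\delta$, take $G=4$, $2^{k/a}\approx\nu^{1/(2a+1)}$ and $\vartheta=c2^{-k}$.
- If $a\le\delta$, take $2^{k/a}\approx\nu/\log\nu$, $G\approx2^{kp}$ and $\vartheta=c$. Here $G\le N$ because $ap<1$, and $\log G\approx\log\nu$.

For small $c$, (10) gives $f_{\boldsymbol w}\in\mathcal B$, and the divergence in (11) is at most $\frac14\log G$.

Give $\boldsymbol w$ the uniform prior. From any estimator, decode each block by the nearest of its $G$ candidates in $L^2$ on that block. Conditionally on the other blocks, Fano's inequality (Tsybakov, 2009, Chapter 2) bounds the error probability below by
$$1-\frac{\frac14\log G+\log2}{\log G}\ge\frac14 .$$
Each error costs $\gtrsim\vartheta^2/N$ in squared loss on its block. The risk is therefore $\gtrsim\vartheta^2/G\approx\rho_a(\nu)$.

It remains to find admissible errors for which (11) holds.

(I) *The term $\rho_s(n)$.* Take $V=V_x$, $\epsilon=0$ and $\xi(t)=\min\{\sigma,\tau\}Z$, with $Z$ standard normal and independent of $\boldsymbol X$. This error is allowed in all three settings. The experiment is scalar Gaussian regression, so (11) holds with $\nu=n$.

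(II) *The term $\rho_{\tilde\beta}(nm)$ in Setting C.* Take $V=V_\Omega$, $\xi=0$ and $\epsilon\sim\mathcal N(0,\sigma^2)$. Then (11) holds with $\nu=nm$.

(III) *The term $\rho_b(n)$ in Setting A.* Take $V=V_t$. Let $v_j$ be the level-$k$ bumps in time, normalized in $L^2$, and put $W=(\sigma/2)\sum_jZ_jv_j$ with independent standard normal $Z_j$. With an independent Bernoulli$(1/2)$ variable $B$, define
$$\xi=(2B-1)f_{\boldsymbol w}(\boldsymbol X,\cdot)+BW.\tag{12}$$
This process is continuous and centered. It is independent of $\boldsymbol X$ because $f_{\boldsymbol w}$ depends only on $t$. If $c\le\min\{\tau,\sigma/2\}$, the event $B=0$ gives (2), and
$$E[e^{\langle\xi,v\rangle}\mid\boldsymbol X]\le\cosh\big(\langle f_{\boldsymbol w}(\boldsymbol X,\cdot),v\rangle\big)\,e^{\sigma^2\|v\|_2^2/8}\le e^{\sigma^2\|v\|_2^2/4}$$
gives (3).

Now $Y=B\{2f_{\boldsymbol w}(\boldsymbol X,\cdot)+W\}$, and $f_{\boldsymbol w}(\boldsymbol X,\cdot)$ lies in the span of the $v_j$. Even when $B$ is revealed, the divergence per curve is only $4\|f_{\boldsymbol w}-f_{\boldsymbol w'}\|_2^2/\sigma^2$. Hence (11) holds with $\nu=n$. ∎

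### A.3. Proof of Proposition 3.3

For (i), use the preceding construction with $V=V_\Omega$. The error $\xi=W$ is independent of $\boldsymbol X$ and satisfies (3). The error (12) satisfies (2) and (3) conditionally on $\boldsymbol X$. Both give (11) with $\nu=n$.

For (ii), take $V=V_x$ and $G=4$. Multiply each $f_{\boldsymbol w}$ by $v(t)=\varphi(2^{k\gamma}t)$, where $\gamma=\min\{1/b,p\}$, and let $\xi=\sigma Zv/\|v\|_2$.

The product has support of measure at most $2^{-k\gamma}$, and $2^{k\gamma}\le2^{k/b}$. The argument for (10) therefore places it in $\mathcal B$ when $\vartheta=c2^{-k+k\gamma/p}\le c$. Changing one block changes the function by a squared distance of order
$$\vartheta^22^{-k\gamma}/N\approx c^2N^{-2s'-1},$$
and the divergence is $n/(2\sigma^2)$ times that squared distance. With $N\approx n^{1/(2s'+1)}$, the same Fano argument gives a risk $\gtrsim N^{-2s'}$. ∎

### A.4. Proof of Lemma A.2

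We use two elementary facts, in which $\sum_je^{-l_j}\le1$.

(a) If $Ee^{V_j}\le1$ for all $j$, then $U=\sup_j(V_j-l_j)_+$ has $EU\le1$. Indeed, $U\le\sum_je^{V_j-l_j}$.

(b) Suppose that, for each $j$, the finitely many variables $(Z_{j,i})_i$ are independent and bounded in absolute value by $H$. Then there is $U\ge0$ with $EU\le1$ such that, for all $j$,
$$\sum_iZ_{j,i}\ge\sum_iE[Z_{j,i}-Z_{j,i}^2/H]-H(l_j+U).$$
This follows from (a), because $e^{-x}\le1-x+x^2$ on $[-1,1]$ gives $Ee^{-Z/H}\le\exp(-E[Z-Z^2/H]/H)$.

Fix any $\theta_*$. For a candidate function $g$, write
$$\Delta_g=\ell(y-g)-\ell(y-f_{\theta_*}),\qquad Z_g=[\Delta_g]_H .$$
Let $W_{i,t}(g)$ be the value of $Z_g-Z_g^2/H$ at $(\boldsymbol X_i,t,Y_i(t)+\epsilon)$, averaged over $\epsilon$ only. It depends on $g$ only through the section at time $t$. The proof has three steps.

*(I) Sampling in time.* Let $m<\infty$. Conditionally on all $(\boldsymbol X_i,\xi_i)$, the $nm$ measurements are independent. By (b), for every $\theta$,
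$$\mathbb P_{n,m}Z_{f_\theta}\ge\int_0^1\frac1n\sum_iW_{i,t}(f_\theta)\,dt-\frac{H(c_\theta+U_1)}{nm},\qquad EU_1\le1.$$
For $m=\infty$, the inequality holds trivially without the last term.

*(II) Sampling of subjects.* Fix $t$. For a section $g$ bounded by $F$, put $d_t^2(g)=\int(g-f^\circ(\cdot,t))^2dP_{\boldsymbol X}$. By (8),
$$E\Delta_g\ge d_t^2(g)/K-Kd_t^2(f_{\theta_*}),\qquad E\Delta_g^2\le2K\{d_t^2(g)+d_t^2(f_{\theta_*})\}.$$
The variable $W=W_{i,t}(g)$ satisfies $|W|\le2H$ and $EW^2\le4EZ_g^2$. Also $Z_g^2\le\Delta_g^2$ and $Z_g\ge\Delta_g-\Delta_g^2/H$. Since $H\ge16K^2$,
$$E\Big[W-\frac{W^2}{2H}\Big]\ge E\Big[\Delta_g-\frac{4\Delta_g^2}H\Big]\ge\frac{d_t^2(g)}{2K}-2Kd_t^2(f_{\theta_*}).$$

Apply (b), with bound $2H$, to the centers of the code at time $t$. Moving from a center to a section within distance $2/n$ changes $d_t^2$ by at most $8F/n$. It changes $W_{i,t}$ by at most $(6/n)E_\epsilon\Lambda(\xi_i(t)+\epsilon)$, because $z-z^2/H$ is $3$-Lipschitz on $[-H,H]$. Hence, for every $\theta$,
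$$\frac1n\sum_iW_{i,t}(f_\theta)\ge\frac{d_t^2(f_\theta)}{2K}-2Kd_t^2(f_{\theta_*})-\frac{2Ha_\theta(t)+U_2(t)}n,$$
where $EU_2(t)\le2H+6\sqrt K+4F$.

Take $U_2(t)$ to be the smallest nonnegative number for which these finitely many inequalities hold. It is then jointly measurable, so we can integrate over $t$. No control uniform in $t$ is needed.

*(III) Comparison.* Combining (I) and (II) with the condition on $\pi$, we obtain, for all $\theta$,
$$\Psi(\theta,\theta_*)\ge\frac{\|f_\theta-f^\circ\|_P^2}{2K}-U_3,$$
where $U_3\ge0$ does not depend on $\theta$ and
$$EU_3\le2K\|f_{\theta_*}-f^\circ\|_P^2+\pi(\theta_*)+O(1/n).$$
Since $\Psi$ is antisymmetric, $\max_\theta\Psi(\theta_*,\theta)\le U_3$. The definition of $\hat\theta$ then gives $\Psi(\hat\theta,\theta_*)\le U_3$. Thus $\|f_{\hat\theta}-f^\circ\|_P^2\le4KU_3$. Take expectations and minimize over $\theta_*$. ∎

### A.5. Proof of Lemma A.3

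Put $h^\circ=f^\circ(\boldsymbol X_n,\cdot)$. Then $\bar Y=h^\circ+\bar\xi+e$, where $\bar\xi$ and $e$ are the averages over $2n'<i\le3n'$ of $\xi_i$ and $\mathsf D(f^\circ-\hat g)(\boldsymbol X_i,\boldsymbol X_n,\cdot)$, respectively. Sample splitting and Jensen's inequality give $E\|e\|_2^2\le\mathcal E$. Moreover,
$$(\hat f_n-f^\circ)(\boldsymbol x,\cdot)=\mathsf D(\hat g-f^\circ)(\boldsymbol x,\boldsymbol X_n,\cdot)+\hat h-h^\circ,$$
so the risk is at most $2\mathcal E+2E\|\hat h-h^\circ\|_2^2$. Let $h_*=h_{\theta_*}$ attain the minimum in the statement. It depends on the data only through $\boldsymbol X_n$.

In Setting B, we have $\|\hat h-h^\circ\|_2\le\|h_*-h^\circ\|_2+2\|\bar\xi+e\|_2$ and $E\|\bar\xi\|_2^2\le\sigma^2/n'$. This proves the claim.

In Setting A, (3) gives, for every fixed $v$,
$$E\exp\Big\{\frac{n'}{16\sigma^2}\Big(2\langle\bar\xi,v\rangle-\frac{\|v\|_2^2}8\Big)\Big\}\le1 .$$
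Apply fact (a) conditionally on $\boldsymbol X_n$. Writing $\hat h=h_{\hat\theta}$ and $v=\hat h-h_*$, we get
$$2\langle\bar\xi,v\rangle\le\|v\|_2^2/8+\pi'(\hat\theta)+16\sigma^2U/n',\qquad EU\le1 .$$
The minimizing property of $\hat h$ gives
$$\|\hat h-h^\circ\|_2^2\le\|h_*-h^\circ\|_2^2+\pi'(\theta_*)-\pi'(\hat\theta)+2\langle\bar\xi+e,v\rangle .$$
Now use $2\langle e,v\rangle\le\|v\|_2^2/8+8\|e\|_2^2$ and $\|v\|_2^2\le2\|\hat h-h^\circ\|_2^2+2\|h_*-h^\circ\|_2^2$. This yields
$$\tfrac12\|\hat h-h^\circ\|_2^2\le\tfrac32\|h_*-h^\circ\|_2^2+\pi'(\theta_*)+8\|e\|_2^2+16\sigma^2U/n',$$
and taking expectations completes the proof. ∎

### A.6. Proof of Lemma A.4

We use Whitney's inequality in its averaged form (DeVore and Popov, 1988; Hedberg and Netrusov, 2007, Appendix). For $0<p<\infty$ and $f\in L^p(\Omega)$, it states that
$$\inf_P\|f-P\|_p^p\le C(p,r,D)\int_{[-1,1]^D}\|\Delta_{\boldsymbol h}^rf\|_p^p\,d\boldsymbol h,$$
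where $P$ ranges over polynomials of degree less than $r$ in each variable.

*(I) Decomposition.* On each cell of $\mathcal D_k$, let $f_k$ be a best $L^p$ approximation of $f$ by such a polynomial. Rescaling Whitney's inequality and summing over the cells gives $\|f-f_k\|_p\lesssim\omega_k(f)\lesssim2^{-k}$.

On each cell, $\|f_k\|_{L^p(Q)}\lesssim\|f\|_{L^p(Q)}\le F|Q|^{1/p}$. Equivalence of quasi-norms on polynomials then gives $\|f_k\|_\infty\lesssim F$. Consequently,
$$\|f-f_{k_n}\|_2^2\lesssim2^{-k_np}\le1/n.$$
With $f_{-1}=0$, write $f_k-f_{k-1}=\sum_{Q,\alpha}\gamma_I\phi_I$, where $I=(k,Q,\alpha)$. The same equivalence yields
$$|\gamma_I|\le C_0,\qquad\sum_{Q,\alpha}|Q|\,|\gamma_I|^p\lesssim2^{-kp}.\tag{13}$$

*(II) Codes.* For $V\in\mathcal V$, abbreviate $a=\beta_V$ and $\nu=\nu_V$, and put
$$J_V=\nu^{1/(2a+1)},\qquad w_{k,V}=\log(e+2^{k/a}/J_V),\qquad\mu_{k,V}^2=2^{k/a}w_{k,V}/\nu .$$
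Let $\mu_k=\max_{V\in\mathcal V}\mu_{k,V}$. Let $\mathcal G$ consist of the expansions whose level-$k$ coefficients have the form $j_I\mu_k$ with $j_I\in\mathbb Z$. Define
$$c_V(g,y)=C_1J_V+2\sum_I(w_{k,V}+\log|j_I|),$$
where the sum is over the nonzero coefficients whose cells meet the section at $y$.

These coefficients determine the section, and $c_V\ge\#_V$. Summing $e^{-c_V}$ over all their possible configurations gives at most
$$e^{-C_1J_V}\prod_k(1+4e^{-2w_{k,V}})^{r^DN_{k,V}}\le\exp\Big\{-C_1J_V+C\sum_k\frac{2^{k/a}}{(e+2^{k/a}/J_V)^2}\Big\}.$$
The last sum is $O(J_V)$. Hence $c_V$ is a $0$-code when $C_1$ is large.

*(III) Error and cost at one level.* Obtain $g$ by rounding each $\gamma_I$ toward zero to a multiple of $\mu_k$. The function
$$e_k(\mu)=\mu^2\log\{1+(2^k\mu)^{-p}\}$$
is nondecreasing in $\mu$ because $p\le2$. Put $\bar\mu=\min\{\mu_{k,V},1\}$ and $e_{k,V}=e_k(\bar\mu)$.

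For the set $V$ attaining $\mu_k$, (13) bounds the squared $L^2$ rounding error at level $k$ by a constant times
$$\sum_{Q,\alpha}|Q|\min\{|\gamma_I|,\bar\mu\}^2\lesssim\bar\mu^2\min\{1,(2^k\bar\mu)^{-p}\}\lesssim e_{k,V}.$$

Now take any $V\in\mathcal V$. The values of $y$ whose sections meet $Q$ form a set of measure $|Q|N_{k,V}$. Also, $1+\log|j|\lesssim\log(1+|j|^p)$ for nonzero integers $j$. The contribution of level $k$ to $\nu^{-1}\int c_V\,dy$ is therefore at most a constant times
$$\mu_{k,V}^2\sum_{Q,\alpha}|Q|\log(1+|j_I|^p)\lesssim e_k(\mu_{k,V}).$$
Here we used $|j_I|\le|\gamma_I|/\mu_{k,V}$, Jensen's inequality and (13). The contribution vanishes when $\mu_{k,V}>C_0$, so it is $\lesssim e_{k,V}$ in all cases.

Clipping does not increase the error. By the triangle inequality, the left side of (9) is at most a constant times
$$\frac1n+\sum_{V\in\mathcal V}\Big\{\frac{J_V}{\nu_V}+\Big(\sum_{k\le k_n}e_{k,V}^{1/2}\Big)^2\Big\}.$$

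*(IV) Summation.* We have $J_V/\nu\le\rho_a(\nu)$, since $ap\le2a/(2a+1)$ when $a\le\delta$.

Suppose that $a>\delta$, and put $u_k=2^{k/a}/J_V$. Then $\mu_{k,V}^2=J_V^{-2a}u_k\log(e+u_k)$ and $2^k\mu_{k,V}\ge u_k^{a+1/2}$. Hence
$$e_{k,V}\le J_V^{-2a}\,u_k\log(e+u_k)\log\big(1+u_k^{-p(a+1/2)}\big).$$
Since $p(a+1/2)>1$, the factor after $J_V^{-2a}$ decays polynomially both as $u_k\to0$ and as $u_k\to\infty$. The sequence $u_k$ is geometric, so
$$\sum_ke_{k,V}^{1/2}\lesssim J_V^{-a}=\rho_a(\nu)^{1/2}.$$

Suppose that $a\le\delta$, and define the real number $k_*$ by $2^{k_*/a}=\nu/\log\nu$. Then $2^{-k_*p}=\rho_a(\nu)$. We always have $e_{k,V}\le2^{-kp}\bar\mu^{2-p}$, which is at most $2^{-kp}$. This handles the levels $k>k_*$.

For $k\le k_*$, we have $\mu_{k,V}^2\lesssim2^{(k-k_*)/a}$, and so
$$e_{k,V}\lesssim2^{-k_*p}\,2^{(k-k_*)p(\delta/a-1)}.$$
If $a<\delta$, the square roots sum geometrically to $O(\rho_a(\nu)^{1/2})$. If $a=\delta$, there are at most $k_n+1\lesssim\log n$ terms of that order. This proves (9). ∎

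### A.7. Proof of Lemma A.5

*(i)* There are at most $2^{4L}$ parameter positions and $2^{3L}$ nonzero values. Thus at most $2^{7LS}$ parameters have $S(\theta)=S$. The first claim follows from $\sum_{S\ge0}2^{7LS}e^{-7L(S+1)}\le1$.

Fix $t$ and let $A=A_\theta(t)$. Absorb the input $t$ and the constant outputs of inactive units into the biases of the active units. Every active hidden unit receives a nonzero weight from an active unit. The section is therefore determined by $A$ weights and at most $A+1$ real biases.

By induction over the layers, these biases are bounded by $2^{3L^2}$, and changing each by at most $\varepsilon$ changes the output by at most $2^{3L^2}\varepsilon$. Round them to multiples of $2^{-3L^2}/n$. As $\log n\le L$, this produces at most $\exp\{C'L^2(A+1)\}$ functions, which approximate all such sections within $1/n$. Summing over $A$ proves the second claim.

*(ii)* Before clipping, write
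$$g=\sum_{Q\in\mathcal Q}1_Q\sum_\alpha c_{Q,\alpha}\boldsymbol z^\alpha,$$
where $\mathcal Q$ lists the cells with a nonzero coefficient. Choose a power of two $\Gamma$ exceeding $n|\mathcal Q|$, $\sum_{Q,\alpha}|c_{Q,\alpha}|$ and all reciprocal side lengths. Since $k\le k_n$, we can take $\Gamma\le n^{C(\boldsymbol\beta,p)}$.

For a cell $Q$ with endpoints $l_i<u_i$ in coordinate $i$, define
$$G_Q(t)=\eta(1-\Gamma(t-l_D))+\eta(1-\Gamma(u_D-t)),$$
$$U_{Q,i}=\eta\big(1-\Gamma(x_i-l_i)-2\Gamma G_Q\big)+\eta\big(1-\Gamma(u_i-x_i)-2\Gamma G_Q\big),$$
$$\chi_Q=\eta\Big(1-G_Q-\sum_{i\le d}U_{Q,i}\Big).$$
This uses three hidden layers and $O(1)$ integer parameters per cell. The inputs are carried forward by identity units shared among all cells. The function $\chi_Q$ takes values in $[0,1]$, vanishes outside $Q$, and equals one at points of $Q$ at distance at least $1/\Gamma$ from its boundary.

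If $t$ lies outside the time interval of $Q$, then $G_Q(t)\ge1$, so $U_{Q,i}$ and $\chi_Q$ vanish for all $\boldsymbol x$. The units computing $G_Q$ are never active. Hence no weight belonging to $Q$ is counted in $A_\theta(t)$ at such times.

Outside a set of measure $2D|\mathcal Q|/\Gamma\lesssim1/n$, the unclipped expansion equals
$$\Gamma\sum_\alpha C_\alpha(\boldsymbol z)\boldsymbol z^\alpha,\qquad C_\alpha=\sum_Q\frac{c_{Q,\alpha}}\Gamma\chi_Q\in[-1,1].$$
Round the weights $c_{Q,\alpha}/\Gamma$ toward zero to $2^{-L}\mathbb Z$. This causes an error $O(\Gamma|\mathcal Q|2^{-L})$.

Only $O(1)$ multiplications remain, and we use the construction of Yarotsky (2017). With $T(u)=2\eta(u)-4\eta(u-1/2)$, the function
$$u-\sum_{j=1}^J4^{-j}T^{\circ j}(u)$$
maps $[0,1]$ into itself and is within $4^{-J}$ of $u^2$. The identity $uv=(|u+v|/2)^2-(|u-v|/2)^2$ then gives multiplication on $[-1,1]^2$ with error $2\cdot4^{-J}$ and values in $[-1,1]$. This network has depth and size $O(J)$, and its parameters are bounded multiples of $4^{-J}$.

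Take $J=\lceil\log_4(n\Gamma)\rceil$. For $\kappa_0$ large, the total error outside the exceptional set is $O(1/n)$, and the depth, width and parameters fit within $\Theta_L$. Padding to depth $L$ costs $O(L)$ weights. After clipping, the error on the exceptional set is at most $2F$. This proves the three bounds.

For a section $g(\boldsymbol x,\cdot)$, apply the same construction in the variable $t$ to the cells meeting the section, omitting the units $U_{Q,i}$. ∎

## Appendix B: Note on Theorem 3.1 of Takeshita and Terada (2025)

The improvement cannot be obtained by a sharper analysis of their estimator with its stated tuning. Their class has depth $O(\log n)$, width and weights polynomial in $n$, and $O(N\log n)$ nonzero parameters, where $N\approx n^{1/(2\tilde\beta+1)}$. Rounding the parameters gives a uniform $(1/n)$-net whose cardinality has logarithm $O(N\log^3n)$.

Consider the family of Section A.2 with $V=V_\Omega$, $G=4$ and $\vartheta=c2^{-k}$. By the Varshamov–Gilbert bound, it contains $\exp(c'2^{k/\tilde\beta})$ functions at mutual $L^2$ distance $\gtrsim2^{-k}$. If $2^{k/\tilde\beta}$ is a large multiple of $N\log^3n$, these functions outnumber the net. One of them is then at distance $\gtrsim2^{-k}$ from the whole class.

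Under the uniform design, every estimator with values in that class therefore has worst-case risk
$$\gtrsim n^{-2\tilde\beta/(2\tilde\beta+1)}(\log n)^{-6\tilde\beta},$$
whatever the error process.
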